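\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\hth}{\hat{\theta}}
\newcommand{\eps}{\varepsilon}
\newcommand{\reach}{\rightsquigarrow}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{\bf Exact template matching by error feedback: minimal dimension, hidden scanning and the role of instability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A template can be matched to a distorted image by adjusting $d$ parameters until a filtered mismatch vanishes. We ask what is necessary for this. We consider time-invariant differential equations that see only the mismatch and must drive it to zero, with bounded state, from every point of a closed state space and for every time-dependent template with a given Lipschitz bound. For $d\geq 2$ and a continuously differentiable readout, we prove that the least number of variables is $d+1$. Thus one variable per parameter suffices only when $d=1$. We also prove a structure theorem for mechanisms of any size. Suppose that $d\geq2$, that the time spent above each error level is bounded uniformly over templates, and that the limit states representing each parameter value are isolated. Then the mechanism contains a one-way scan along a space-filling curve, and a dense set of parameter values have at least $d+1$ representations. Finally, we examine how much instability is needed. No compact set of matched states is uniformly asymptotically stable unless its readout contains every parameter value. Yet there is a smooth mechanism with $d+1$ variables in which, for every continuous time-periodic template, almost every solution converges to a Lyapunov stable equilibrium.
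\end{abstract}

\section{Notational preliminaries}

The Euclidean norm is $|\cdot|$, and $(a)_+=\max\{a,0\}$. Unknown parameters lie in the cube $\Theta=[0,1]^d$. An open subset of $\Theta$ means a subset that is open in $\R^d$. A set is discrete if all its points are isolated. Solutions of differential equations are absolutely continuous, and differential inequalities hold almost everywhere.

Stability is always uniform in the initial time. A compact set is (Lyapunov) \emph{stable} if each of its neighborhoods contains a second neighborhood such that solutions starting in the second, at any time, remain in the first. It is \emph{asymptotically stable} if, in addition, it is approached by all solutions that start in some fixed neighborhood.

\section{Introduction}

In invariant template matching a stored template is compared with an image that has been shifted, rotated or blurred by an unknown amount. Tyukin, Tyukina and van Leeuwen \cite{TTL} proposed to let the mismatch itself drive the search. In their design the mismatch turns a phase, the phase sweeps the range of a distortion parameter, and the motion dies out at a match. The adaptation law uses no gradient or other description of the template beyond a few bounds. Its target set is attracting in the sense of Milnor \cite{Milnor}, but need not be stable.

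The design is offered as a normative one, and three of its features suggest general laws. The first is a count of the minimal dimension at one adaptive variable per parameter. The second is that a typical parameter value has two internal representations, which the authors relate to perceptual ambiguity. The third, their main thesis, is that Lyapunov stability has to be given up. What is proved in \cite{TTL} is that one design works for one nonlinear parameter. To learn which features are forced by the task, we need theorems about all mechanisms.

Most related work supplies sufficient conditions. Error-driven search along dense curves goes back to universal adaptive stabilization \cite{Mart,Pomet,Ilch}. Several nonlinear parameters are treated, up to a positive tolerance, in \cite{TL,TSNL}. Invariant regions for such unstable systems are constructed in \cite{GTSN}, and recurrent networks that approximate the one-parameter design in \cite{TPL}. Other estimators exploit known structure of the model, such as monotonicity \cite{Ortega}. The closest necessity results are internal model theorems \cite{FW,Sontag}, by which an adapting system must be able to generate the signals to which it adapts, and conditions on the order of adaptive stabilizers of linear plants \cite{BHM}. For $d$ unknown constants, the internal model requirement is already met by $d$ integrators.

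We prove converse theorems for the noise-free problem with zero tolerance. They concern time-invariant mechanisms that see only the mismatch and succeed for all templates with a given Lipschitz bound and all initial states. We call these mechanisms universal. The conclusions on the three features are as follows.

\begin{enumerate}
\item The count of one variable per parameter fails for every $d\geq2$. With a $C^1$ readout, the minimum is $d+1$ (Theorems \ref{t:dim} and \ref{t:exist}).
\item For $d\geq2$, one-way scanning and multiple representations are forced, provided that the time spent in mismatch is uniformly bounded and representations are isolated. The scan follows a space-filling curve, and the multiplicity reaches $d+1$ (Theorem \ref{t:scan}).
\item Asymptotic stability of a match is impossible (Theorem \ref{t:unstable}). For periodic templates, however, the equilibrium actually reached can be Lyapunov stable for almost every initial state (Theorem \ref{t:exist}).
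\end{enumerate}

The reason for the extra variable is topological. A mechanism that sees only the mismatch has to remember which parameter values it has tried. We show that, locally, this memory orders the values linearly, and that the states before and after a given value form closed sets. If the state holds nothing beyond the current estimate, a single point would then disconnect a ball. This is possible only in dimension one.

Several ideas are borrowed. Lemma \ref{l:lock} is a continuous-time version of the locking sequence argument of Blum and Blum \cite{BB}. The conflict between order and connectedness is classical \cite{Eil}, as is the use of Lebesgue's covering theorem to find multiple points of space-filling curves \cite{Leb}. Theorem \ref{t:unstable} rests on the robustness of asymptotic stability, as does Brockett's obstruction \cite{Brockett}. The mechanism in Theorem \ref{t:exist} combines the phase of \cite{TTL}, invariant regions like those of \cite{GTSN}, and the Hilbert curve as used in global optimization \cite{SS}. Generic stability of limit systems in universal stabilization was studied in \cite{Townley}.

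Section \ref{s:problem} states the problems and Section \ref{s:main} the results. Section \ref{s:disc} discusses their consequences and limits. The proofs of the theorems are in the appendices.

\section{Preliminaries and problem formulation}\label{s:problem}

In \cite{TTL} the image and the adjusted template are encoded as functions of time and passed through identical first-order filters. Let $e$ be the difference of the filter outputs. Without unmodeled perturbations, and after rescaling time and amplitude,
\begin{equation}\label{e:error}
\dot e=-e+f(t,\theta)-f(t,\hth).
\end{equation}
Here $\theta\in\Theta$ is the unknown distortion and $\hth$ is its estimate. We call $f:[0,\infty)\times\R^d\to\R$ a \emph{template} if it is measurable in $t$ and $1$-Lipschitz in its second argument. The set of \emph{matches} is
\[
Y=\{p\in\R^d:\ f(t,p)=f(t,\theta)\ \text{for all } t\}.
\]

An \emph{adaptation mechanism} is a system
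\begin{equation}\label{e:mech}
\dot x=g(x,e),\qquad \hth=h(x,e),\qquad x\in X,
\end{equation}
where $X\subset\R^n$ is closed and nonempty, $g:\R^{n+1}\to\R^n$ is locally Lipschitz, and the readout $h:\R^{n+1}\to\R^d$ is continuous. We write $z=(x,e)$ and $Z=X\times\R$. Neighborhoods of states are taken in $Z$.

\begin{defn}
The mechanism is \emph{universal} if, for every template, every $\theta\in\Theta$ and every initial state in $Z$, each maximal solution of (\ref{e:error}), (\ref{e:mech}) is defined for all $t\geq0$, is bounded, remains in $Z$, and satisfies $e(t)\to0$.
\end{defn}

The definition asks neither for convergence of $\hth$ nor for any rate.

\begin{defn}
For a universal mechanism, let $E\subset X\times\{0\}$ be the closure of the union of the $\omega$-limit sets of all these solutions. The points of $E_\theta=\{z\in E: h(z)=\theta\}$ are the \emph{representations} of $\theta$.

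For a trajectory, let $T_\kappa$ be the measure of $\{t:|e(t)|>\kappa\}$. The mechanism has \emph{bounded mismatch time} if, for each $\kappa>0$ and each compact set of initial states, $T_\kappa$ is bounded over all templates, parameters and solutions.
\end{defn}

For $d=1$ the design of \cite{TTL,TPL}, written in terms of its phase $s\in\R$, is
\begin{equation}\label{e:rotor}
\dot s=|e|/4,\qquad \hth=(1+\sin s)/2 .
\end{equation}
It is universal, with bounded mismatch time. Indeed, take $s^*>s(0)+|e(0)|$ with $(1+\sin s^*)/2=\theta$. The quantity $\zeta=s^*-s-|e|$ satisfies $\dot\zeta\geq-\zeta$ while it is positive. Hence $s<s^*$ for all time, which bounds $\int|e|\,dt$. As $\dot e$ is bounded, $e\to0$.

\begin{problem}[Dimension]
Find the least number of variables of a universal mechanism with a smooth readout.
\end{problem}

\begin{problem}[Structure]
Decide whether a universal mechanism must scan the parameters in one direction and represent some of them more than once, as (\ref{e:rotor}) does.
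\end{problem}

\begin{problem}[Instability]
Decide which forms of Lyapunov stability are compatible with universality.
\end{problem}

To probe a mechanism we treat the difference of templates in (\ref{e:error}) as an input. A \emph{run} is a solution, starting in $Z$, of
\begin{equation}\label{e:run}
\dot x=g(x,e),\qquad \dot e=-e+u(t),
\end{equation}
with $u$ measurable and locally bounded. It is \emph{finite} if its time interval is compact, and \emph{infinite} if the interval is $[0,\infty)$. Given a ball $U\subset\Theta$ with center $\theta_0$, we call a run \emph{local} if
\begin{equation}\label{e:local}
|u|\leq 1/10\quad\text{and}\quad|\hth-\theta_0|<1/4\quad\text{throughout.}
\end{equation}
We write $z\reach w$ if finite local runs from $z$ end arbitrarily close to $w$.

\section{Main results}\label{s:main}

\subsection{The number of adaptive variables}

\begin{thm}\label{t:dim}
Let $d\geq2$ and let (\ref{e:mech}) be universal. Suppose that $X$ lies in an $m$-dimensional embedded $C^1$ submanifold $M$ of $\R^n$ and that $h(\cdot,0)$ is $C^1$ on $M$. Then $m\geq d+1$. In particular, $n\geq d+1$ whenever $h(\cdot,0)$ is $C^1$.
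\end{thm}

The theorem excludes every law of the form $\dot{\hth}=g(\hth,e)$. It also excludes the natural extension of (\ref{e:rotor}) that assigns one phase to each parameter, however the phases are coupled to each other and to the error. Theorem \ref{t:exist} shows that the bound is attained.

\subsection{One-way scanning and multiple representations}

The next result requires neither a smooth readout nor a bound on the dimension.

\begin{thm}\label{t:scan}
Let $d\geq2$ and let (\ref{e:mech}) be universal with bounded mismatch time. Suppose that $E_\theta$ is discrete for all $\theta$ in a nonempty open set $V\subset\Theta$. Then for every $\eps>0$ there are an open ball $U\subset V$, a compact set $K\subset E$ with $\diam K\leq\eps$, and continuous maps $\pi:K\to[0,1]$ and $c:[0,1]\to\overline U$ with the following properties.

1) $h=c\circ\pi$ on $K$, and $h(K)=\overline U$. Thus $c$ is a space-filling curve.

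2) Every $b$ in a dense set $G\subset U$ has exactly one representation $\sigma(b)$ in $K$. For distinct $a,b\in G$,
\[
\sigma(a)\reach\sigma(b)\quad\Longleftrightarrow\quad\pi(\sigma(a))<\pi(\sigma(b)).
\]

3) Some $\theta\in U$ has at least $d+1$ representations in $K$.
\end{thm}

The function $\pi$ plays the part of the phase in (\ref{e:rotor}), although no phase was assumed. On $K$ it determines the estimate. Among the states $\sigma(b)$, a weak input can advance it, but cannot take it back without a large excursion of the estimate. Applying the theorem to all open subsets of $V$ shows that the parameters with at least $d+1$ representations are dense in $V$.

\subsection{The instability that cannot be avoided}

For given $f$ and $\theta$, call a state $z\in X\times\{0\}$ \emph{matched} if $h(z)\in Y$.

\begin{thm}\label{t:unstable}
Let $d\geq1$, let (\ref{e:mech}) be universal, and fix $f$ and $\theta$. Let $A$ be a nonempty closed set of matched states, and suppose that $r=\frac12\dist(\theta^*,h(A))>0$ for some $\theta^*\in\Theta$. Assume that every solution starting in some neighborhood of $A$, at any time, has an $\omega$-limit point in $A$.

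Then there is $w\in A$ such that every neighborhood of $w$ contains the starting point of a solution along which $\dist(\hth,h(A))$ exceeds $r$ at some time. In particular, no compact set $A\neq\emptyset$ of matched states with $\Theta\not\subset h(A)$ is asymptotically stable.
\end{thm}

The argument against stability in \cite{TTL} starts from symmetric templates, whose several matches rule out global stability. Theorem \ref{t:unstable} rules out local asymptotic stability, even when the match is unique.

More follows when representations are isolated. Suppose that $Y$ is finite, that $E_y$ is discrete for $y\in Y$, and that $\dist(\hth,Y)\to0$ along all solutions. A stable matched equilibrium would then attract a neighborhood, since no other $\omega$-limit points lie nearby. By the theorem, every matched equilibrium is therefore unstable.

\subsection{A minimal mechanism with stable limits}

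\begin{thm}\label{t:exist}
For every $d\geq1$ there is a universal mechanism with state $x=(s,p)\in X=\R\times\Theta\subset\R^{d+1}$, readout $\hth=p$ and $g\in C^\infty$, which has bounded mismatch time and whose solutions all converge. It can be chosen to have either one of the following properties.

1) Every set $E_\theta$ is discrete.

2) For every continuous template that is periodic in $t$, and every $\theta\in\Theta$, the solution from Lebesgue almost every initial state converges to a Lyapunov stable matched equilibrium.
\end{thm}

In both versions $p$ follows a Hilbert curve indexed by a nondecreasing phase $s$. The first version satisfies the hypotheses of Theorem \ref{t:scan} when $d\geq2$. In the second, the curve also scans one fictitious parameter, which costs no state variable. The matching phases then have no isolated points. A state pushed slightly past its match is, with countably many exceptional phases, caught by another match close by. The unstable states required by Theorem \ref{t:unstable} still exist, but they attract only a null set.

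\section{Discussion}\label{s:disc}

\subsection{Recurrent networks}

A network that stores $d$ continuous parameters is usually pictured as having a $d$-dimensional manifold of equilibria. For exact matching this picture fails, regardless of the number of neurons. The statement below applies to polynomial systems and to networks with rectifier or logistic units, all of which are definable in the o-minimal real exponential field \cite{Wilkie}.

\begin{cor}
Let $d\geq2$. Suppose that a universal mechanism has bounded mismatch time, that all its solutions converge, and that $X$, $g$, $h$ are definable in an o-minimal expansion of the real field. Then $X_{\rm eq}=\{x\in X:g(x,0)=0\}$ has dimension at least $d+1$.
\end{cor}

\noindent{\it Proof.} Convergence gives $E\subset X_{\rm eq}\times\{0\}$. By the trivialization theorem \cite[Ch.~9]{vdD}, a continuous definable map is definably homeomorphic to a product projection over each piece of some finite definable partition of its target. If $\dim X_{\rm eq}\leq d$, the fibers of $h(\cdot,0)|_{X_{\rm eq}}$ over some open ball in $\Theta$ are thus given by finitely many disjoint continuous sections. Over a smaller ball these sections stay a positive distance apart. This contradicts part 3) of Theorem \ref{t:scan} for small $\eps$. \done

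\subsection{Positive tolerances}

Practical designs stop adapting when $|e|$ falls below a tolerance. Theorem \ref{t:dim} restricts what happens as the tolerance shrinks. Let $d\geq2$, and fix a compact submanifold $X$ of dimension at most $d$ and a $C^1$ readout $h(x)$. Let $g_1,g_2,\dots$ leave $X$ invariant and be uniformly bounded and uniformly Lipschitz on compact sets. Then, for some fixed $\kappa>0$, the worst-case values of $T_\kappa$ have infinite upper limit along the sequence, on some compact set of initial states.

Otherwise a subsequence of the $g_j$ converges locally uniformly, and so do the corresponding solutions. By Fatou's lemma every $T_\kappa$ is finite for the limiting mechanism. Since $\dot e$ is bounded, that mechanism is universal, contrary to Theorem \ref{t:dim}. Within such a family, finer tolerances must therefore be paid for by unbounded delays at a fixed error level.

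\subsection{Scope of the results}

The lower bounds come from the mechanism's ignorance of the template. Their proofs use the freedom to let $f$ vary arbitrarily in time. They do not cover mechanisms that read the gradient of $f$, mechanisms with an external clock, or mechanisms that need to work from only one prescribed initial state. Theorem \ref{t:exist} is an existence result and gives no practical rate. We have not determined whether the bound on mismatch time can be removed from Theorem \ref{t:scan}, or whether a definable universal mechanism exists for $d\geq2$.

\section{Conclusion}

For time-invariant mechanisms that achieve exact matching from the mismatch alone, $d\geq2$ parameters require exactly $d+1$ variables when the readout is smooth. With bounded mismatch time and isolated representations, the one-way scan and the ambiguity seen in \cite{TTL} are consequences of the task. The case for instability made there holds for asymptotic stability. It does not extend to Lyapunov stability of the equilibria reached from typical initial states.

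\section*{Appendix 1. Locking and the order of representations}

Throughout this appendix the mechanism is universal. For $\theta\in\Theta$, call a run \emph{$\theta$-admissible} if $|u|\leq|\hth-\theta|$. Call it \emph{$\theta$-safe} if $|u|\leq(|\hth-\theta|-\delta)_+$ for some $\delta>0$. We use three facts.

\begin{itemize}
\item[(F1)] A $\theta$-admissible run is part of a solution of (\ref{e:error}), (\ref{e:mech}). Hence it stays in $Z$, and a finite one can be prolonged with $u=0$. An infinite one is bounded, has $e\to0$, and has its $\omega$-limit set in $E$.
\item[(F2)] A finite $\theta$-safe run remains safe if $\theta$ and the initial state are moved slightly while $u$ is kept fixed.
\item[(F3)] For each compact $C\subset Z$ and each $\eta>0$ there is $t_0>0$ such that runs from $C$ with $|u|\leq1$ exist on $[0,t_0]$ and move both $z$ and $\hth$ by less than $\eta$ there.
\end{itemize}

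For (F1), take $f(t,p)=\langle a(t),p\rangle$ with $a=u\,(\theta-\hth)/|\theta-\hth|^2$, and set $a=0$ where $\hth=\theta$ and after the run ends. Facts (F2) and (F3) follow from continuous dependence and local existence for (\ref{e:run}), together with continuity of $h$.

A \emph{position} is a pair $(z,U)$ with $z\in Z$ and $U\subset\Theta$ nonempty and open. Let $C(z,U)$ be the closure of the set of endpoints of finite runs from $z$ that are safe for at least one $\theta\in U$. This set can only decrease when $U$ is reduced.

A position $(z',U')$ \emph{follows} $(z,U)$ if $\overline{U'}\subset U$ and some run of duration at least $1$ from $z$ to $z'$ is safe for every $\theta\in U'$. This relation is transitive and implies $C(z',U')\subset C(z,U)$. By (F1) and (F2), any run in the definition of $C(z,U)$ can be prolonged to one that leads to a following position, with $U'$ an arbitrarily small ball. An infinite sequence of successive positions $(z_j,U_j)$ gives an infinite run that is admissible for every $\theta$ in the nonempty set $\bigcap_jU_j$.

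\begin{lem}[Locking]\label{l:lock}
Let $0<\eps\leq1$.

a) Every position is followed by a position $(z,U)$ such that $C(z,U)$ is compact and $|h(w)-\theta|\leq\eps$ for all $w\in C(z,U)$ and $\theta\in U$.

b) Suppose that $C(z,U)$ is compact and $E_\theta\cap C(z,U)$ is finite for all $\theta\in U$. Then $(z,U)$ is followed by a position $(z',U')$ with $\diam C(z',U')\leq\eps$.
\end{lem}

\noindent{\it Proof.} a) If $C$ were unbounded for every following position, a sequence of successive positions would give an unbounded admissible run. This contradicts (F1). So we may pass to a position whose set $C_0$ is compact.

Put $\eta=\eps/4$, take $t_0$ from (F3) for $C_0$ and $\eta$, and let $\kappa=\frac12\eta(1-\exp(-t_0))$. Some following position $(z,U)$ has $|e|\leq\kappa$ on $C(z,U)$, since otherwise we obtain an admissible run with $\limsup|e|\geq\kappa$. We may assume $\diam U\leq\eta$.

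Suppose that a $\theta$-safe run from $z$, with $\theta\in U$, ends at a point $w$ with $|h(w)-\theta|>3\eta$. Prolong it for time $t_0$ with the constant input $\pm\eta$, whose sign agrees with that of $e$ at $w$. During this time $|\hth-\theta|>2\eta$, so the run is still $\theta$-safe. It ends with $|e|\geq2\kappa$, a contradiction. Thus $|h(w)-\theta|\leq3\eta$, and a) follows from $\diam U\leq\eta$.

b) Suppose not. Then from every following position some safe run moves the state by more than $\eps/2$. Alternate such runs with applications of a) at accuracies $1/j$. The resulting run stays in $C(z,U)$, does not converge, and is admissible for some $\theta\in U$ with $\hth\to\theta$. Its $\omega$-limit set is connected and lies in the finite set $E_\theta\cap C(z,U)$. So the run converges, a contradiction. \done

A \emph{frame} consists of a position $(z_0,U)$, where $U$ is a ball, and a dense set $G\subset U$, subject to three conditions:
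\begin{itemize}
\item $C=C(z_0,U)$ is compact;
\item $|h(w)-\theta|\leq1/10$ for all $w\in C$ and $\theta\in U$;
\item $E_b\cap C$ has at most one point for each $b\in G$.
\end{itemize}
Fix a frame for the rest of this appendix. Some vertex $\theta^*$ of $\Theta$ is at distance at least $1/2$ from the center of $U$. By (\ref{e:local}), all local runs are $\theta^*$-admissible, so (F1) applies to them.

Write $z\reach_\kappa w$ if finite local runs from $z$ with $T_\kappa>\kappa$ end arbitrarily close to $w$. For a fixed input, being local and having $T_\kappa>\kappa$ are open conditions on the initial state. We can therefore concatenate along a finite chain, choosing the last run first and making each earlier run end close enough to the next starting point. This gives a fourth fact.

\begin{itemize}
\item[(F4)] If $z_1\reach z_2\reach\dots\reach z_l$, and $N\geq1$ of the links are of type $\reach_\kappa$, then local runs from $z_1$ with $T_\kappa>N\kappa$ end arbitrarily close to $z_l$. The relation $\reach$ itself is transitive.
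\end{itemize}

For $b\in G$, let $R_b\subset C$ be the closure of the set of endpoints of finite $b$-safe runs from $z_0$. By (F2), a $b$-safe run that starts in $R_b$ stays in $R_b$. By the second condition on a frame, such a run is local.

\begin{lem}\label{l:target}
a) Each $b\in G$ has exactly one representation $\sigma(b)$ in $C$, and $w\reach\sigma(b)$ for all $w\in R_b$.

b) For each $r>0$ there is $\kappa>0$ such that $w\reach_\kappa\sigma(b)$ whenever $b\in G$, $w\in R_b$ and $|h(w)-b|\geq r$.

c) For $a,b\in G$, at least one of $\sigma(a)\in R_b$ and $\sigma(b)\in R_a$ holds.
\end{lem}

\noindent{\it Proof.} Let $F\subset G$ be finite and nonempty, and let $w\in R_F=\bigcap_{b\in F}R_b$. For $\delta>0$ take a solution from $w$ for the template $-(\dist(p,F)-\delta)_+$ and a parameter $\theta\in F$. Its input is
\[
u=(\dist(\hth,F)-\delta)_+ .
\]
It is safe for every $b\in F$, so it is local and stays in $R_F$. Since $e\to0$, we have $\liminf u=0$. Hence it has an $\omega$-limit point $w_\delta\in E\cap R_F$ with $\dist(h(w_\delta),F)\leq\delta$. An accumulation point $w_*$ of the $w_\delta$ as $\delta\to0$ satisfies
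\[
w_*\in E\cap R_F,\qquad h(w_*)\in F,\qquad w\reach w_* .
\]
Since $z_0$ belongs to every $R_b$, the choice $F=\{b\}$ gives a). The choice $F=\{a,b\}$, $w=z_0$ gives c).

For b), take $F=\{b\}$ and $\delta\leq r/4$. By (F3), $u\geq r/2$ on an interval $[0,t_0]$ that depends only on $C$ and $r$. If $\kappa\leq r/4$, then on this interval $\dot e\geq r/4$ whenever $e\leq\kappa$. So $e$ spends at most $8\kappa/r$ of this time in $[-\kappa,\kappa]$. It remains to choose $\kappa$ with $t_0-8\kappa/r>\kappa$. \done

Call $b\in G$ \emph{recurrent} if $\sigma(b)\reach_\kappa\sigma(b)$ for some $\kappa>0$. Put $S_b=\{w:\sigma(b)\reach w\}$.

\begin{lem}[Order]\label{l:order}
If $b$ is not recurrent, the closed sets $R_b$ and $S_b$ cover $\sigma(G)$, and $h=b$ on $R_b\cap S_b$. For distinct nonrecurrent $a$ and $b$, the conditions $\sigma(a)\in R_b$ and $\sigma(a)\reach\sigma(b)$ are equivalent. They define a strict linear order $a\prec b$ on the nonrecurrent points.
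\end{lem}

\noindent{\it Proof.} If $\sigma(a)\notin R_b$, Lemma \ref{l:target} gives $\sigma(b)\in R_a$ and then $\sigma(a)\in S_b$. If $w\in R_b\cap S_b$ and $h(w)\neq b$, then $\sigma(b)\reach w\reach_\kappa\sigma(b)$ for some $\kappa$. By (F4), $b$ would be recurrent.

For distinct nonrecurrent $a$ and $b$ we now have
\[
\sigma(a)\in R_b\ \Rightarrow\ \sigma(b)\in S_a\ \Rightarrow\ \sigma(b)\notin R_a\ \Rightarrow\ \sigma(a)\in R_b .
\]
This proves the equivalence and shows that exactly one of $a\prec b$ and $b\prec a$ holds. Transitivity follows from (F4). \done

\section*{Appendix 2. Proofs of the theorems}

\noindent{\it Proof of Theorem \ref{t:dim}.} Suppose that $m\leq d$. We first find a frame in which $\sigma$ is continuous. We then show that all but two points are recurrent, and turn recurrence into a run whose error does not vanish.

{\it 1. A frame with $G=U$.} By Lemma \ref{l:lock}, take a position $(z,U_0)$ with compact $C_0=C(z,U_0)$. Put $h_0=h(\cdot,0)|_M$ and $X_0=\{x:(x,0)\in C_0\}$. By Sard's theorem, which holds for $C^1$ maps when $m\leq d$, the points of $X_0$ where $h_0$ has rank less than $d$ have a compact image of measure zero. Choose a closed ball $B\subset U_0$ that misses this image.

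The map $h_0$ is locally injective at each point of the compact set $X_0\cap h_0^{-1}(B)$. So there is $\eps\in(0,1]$ such that distinct points of this set with the same image are more than $\eps$ apart. Applying parts b) and a) of Lemma \ref{l:lock} to $(z,\operatorname{int}B)$ gives a frame with $G=U$.

By Lemma \ref{l:target}, the points of $U$ have preimages in $X_0$, so $m=d$. The map $\sigma:U\to M\times\{0\}$ has a closed graph and takes values in a compact set. It is therefore continuous. It is injective, and hence open by invariance of domain.

{\it 2. Recurrence.} Suppose that there are three nonrecurrent points $a\prec b\prec a'$. By Lemma \ref{l:order}, the sets $\sigma^{-1}(R_b)$ and $\sigma^{-1}(S_b)$ split $U\setminus\{b\}$ into two disjoint relatively closed parts. One contains $a$ and the other contains $a'$. This is impossible, because a punctured ball is connected when $d\geq2$.

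Thus all but at most two points of $U$ are recurrent. By Baire's theorem there are $\kappa>0$ and a nonempty open set $W\subset U$ in which the points $b$ with $\sigma(b)\reach_\kappa\sigma(b)$ are dense. The set $O=\sigma(W)$ is contained in $Z$ and open in $M\times\{0\}$.

{\it 3. An infinite run.} We claim that for every nonempty open $O'\subset O$ there are a nonempty open $O''\subset O'$ and a single input with the following property. From each point of $O''$ the input generates a finite local run with $T_\kappa>\kappa$, and the endpoint map is continuous, open, and takes $O''$ into $O$.

To see this, pick $w\in O'$ with $w\reach_\kappa w$, and a corresponding run that ends very close to $w$. Prolong it with $u=\pm1/10$, opposite in sign to $e$, until $e=0$. This takes time at most $10|e|$. By (F3) the prolonged run is local and still ends close to $w$. By (F1) its endpoint is in $X\times\{0\}$, and hence in $O$.

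Apply the same input from points of $O$ near $w$. These runs are local and have the same function $e(\cdot)$, so they also end in $O$. The endpoint map is continuous, and it is injective by uniqueness of solutions of (\ref{e:run}). By invariance of domain it is open. This proves the claim.

We now construct inputs $u_1,u_2,\dots$ and nonempty open sets $O_j\subset O$, with $\overline{O_{j+1}}$ compact and contained in $O_j$. From each point of $O_j$, the inputs $u_1,\dots,u_j$ in succession are to give a local run with $T_\kappa>j\kappa$, and their endpoint map $\Phi_j:O_j\to O$ is to be continuous and open. The claim supplies $u_1$ and $O_1$. For the inductive step, apply it to $O'=\Phi_j(O_j)$ and choose $O_{j+1}$ with compact closure in $\Phi_j^{-1}(O'')$.

From a point of $\bigcap_jO_j$ we obtain an infinite local run with $T_\kappa=\infty$. This contradicts (F1). \done

\noindent{\it Proof of Theorem \ref{t:scan}.} We parameterize the order of Lemma \ref{l:order} by a real number, extend this parameter continuously to limit states, and apply a covering theorem.

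{\it 1. The curve.} Take a position $(z,U_0)$ with $U_0\subset V$ and compact $C_0=C(z,U_0)$. For each $\theta\in U_0$ the set $E_\theta\cap C_0$ is finite, so its distinct points are more than $1/k$ apart for some integer $k$. By Baire's theorem, one $k$ works on a dense subset of some nonempty open subset of $U_0$. Lemma \ref{l:lock} then gives a frame with $U\subset V$ and $\diam C\leq\min\{\eps,1/k\}$.

By (F4) and the bound on mismatch time, no point of $G$ is recurrent. So $\prec$ orders all of $G$. By the same two facts and Lemma \ref{l:target}b), there are integers $N_j\geq1$ such that every chain $a_1\prec\dots\prec a_l$ has at most $N_j$ steps with $|a_{i+1}-a_i|\geq1/j$. Let $\nu_j(b)$ be the largest number of such steps in a chain ending at $b$, and put
\[
v(b)=\sum_{j\geq1}2^{-j}\nu_j(b)/N_j .
\]
If $a\prec b$, then $\nu_j(a)\leq\nu_j(b)$ for all $j$, with strict inequality when $|a-b|\geq1/j$. Hence $v$ is strictly increasing, and $|v(a)-v(b)|<2^{-j}/N_j$ implies $|a-b|<1/j$.

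Thus $v^{-1}$ is uniformly continuous and extends to the compact set $Q=\overline{v(G)}$. Extend it affinely over the bounded gaps of $Q$ to obtain a curve $c_0$ in $\overline U$. Collapsing its maximal intervals of constancy, write $c_0=c\circ\mu$. Here $c:[0,1]\to\overline U$ is continuous, and $\mu$ is continuous, nondecreasing, and constant on every interval on which $c_0$ is constant. Since $c(\mu(v(b)))=b$, the function $\mu\circ v$ is strictly increasing on $G$.

{\it 2. The phase.} Put $K=\overline{\sigma(G)}\subset E\cap C$, so that $h(K)=\overline U$. Let $\Gamma$ be the closure of $\{(\sigma(b),v(b)):b\in G\}$. It projects onto $K$, and $h(w)=c_0(s)$ for $(w,s)\in\Gamma$.

Suppose that $(w,s),(w,s')\in\Gamma$ with $s<s'$. If $b\in G$ and $s<v(b)<s'$, then $w$ is a limit of states $\sigma(a)$ with $a\prec b$, and also of states $\sigma(a)$ with $b\prec a$. So $w\in R_b\cap S_b$, and Lemma \ref{l:order} gives $b=h(w)$. It follows that $c_0=h(w)$ on $Q\cap[s,s']$, and hence on $[s,s']$. Therefore $\mu(s)=\mu(s')$.

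We may thus define $\pi(w)=\mu(s)$ for any $(w,s)\in\Gamma$. The graph of $\pi$ is compact, so $\pi$ is continuous. This proves 1), and 2) follows from Lemma \ref{l:order}.

{\it 3. Multiplicity.} Lebesgue's covering theorem \cite{Leb} states that if finitely many closed sets cover a $d$-dimensional cube, and none meets two opposite faces, then some point of the cube lies in $d+1$ of them. Fix a cube inside $U$.

The set $\pi(\sigma(G))\cup(\R\setminus\pi(K))$ is dense in $\R$. Choose points $s_0<\dots<s_l$ in it, with $s_0<0$ and $s_l>1$, and put $K_i=\pi^{-1}([s_{i-1},s_i])$. Since $h=c\circ\pi$, a fine enough subdivision makes the diameter of every $h(K_i)$ smaller than the side of the cube. Then some $\theta\in U$ lies in $d+1\geq3$ of the sets $h(K_i)$.

A point of $G$ has only one preimage in $K$, and this lies in at most two of the $K_i$. So $\theta\notin G$. On the other hand, if a state lies in two of the $K_i$, its phase is a subdivision point in $\pi(\sigma(G))$, and its readout is in $G$. The $d+1$ preimages of $\theta$ are therefore distinct. \done

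\noindent{\it Proof of Theorem \ref{t:unstable}.} Suppose that no such $w$ exists. Then there is an open set $N\subset\R^{n+1}$ containing $A$, on which $\dist(h,h(A))<r$, with the following property. Every solution starting in $N\cap Z$ keeps $\dist(\hth,h(A))\leq r$ and has an $\omega$-limit point in $A$. Because $h(A)\subset Y$, along these solutions
\[
|u|\leq\dist(\hth,h(A))\leq r\leq|\hth-\theta^*| .
\]
They are therefore $\theta^*$-admissible runs.

For integers $j\geq0$ let $A_j=\{w\in A:|w|\leq j\}$. By (F3) there are $t_j>0$ and $\eta_j\in(0,1]$ such that the run with constant input $\min\{r,1\}$, from any state within $\eta_j$ of $A_j$, stays in $N$ for time $t_j$ and ends with $e\geq\eta_j$. This short run is also $\theta^*$-admissible, so it ends in $N\cap Z$.

Start in $N\cap Z$ and take a solution, with an $\omega$-limit point $w\in A$. Follow it for at least one unit of time, until it is within $\eta_j$ of $w$, where $j=\lceil|w|\rceil$. Apply the short run, and repeat indefinitely. The result is an infinite $\theta^*$-admissible run. By (F1) it is bounded, so only finitely many values of $j$ occur. Then $\limsup e>0$, which contradicts (F1). \done

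\noindent{\it Proof of Theorem \ref{t:exist}.} We define the mechanism, find invariant regions, prove convergence, and then examine the limits.

{\it 1. Construction.} Take $D=d$ for property 1) and $D=d+1$ for property 2). The Hilbert curve $\mathcal H:[0,1]\to[0,1]^D$ is H\"older continuous with exponent $1/D$. For each $k$ it maps the closed dyadic intervals of length $2^{-Dk}$ onto the closed dyadic cubes of side $2^{-k}$, one interval for each cube \cite{SS}. Let $c(s)$ consist of the first $d$ coordinates of $\mathcal H(2\dist(s,\mathbb Z))$. Then $c$ has period $1$, covers $\Theta$ in each period, and for some $H\geq\sqrt d$ satisfies
\[
|c(s)-c(s')|\leq H|s-s'|^{1/D}.
\]
If $D=d$, its level sets are discrete, since a point lies in at most $2^d$ dyadic cubes of each size. If $D=d+1$, its level sets have no isolated points, since a dyadic cube that meets $\{y\}\times[0,1]$ meets it in a segment.

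On the space of triples $(s,p,e)$ put
\[
q=|p-c(s)|,\qquad \psi=\frac{e^2}{1+|e|},\qquad \Lambda=\{q=0,\ e=0\}.
\]
We choose three functions of $(s,p,e)$, each of period $1$ in $s$, by working on $(\R/\mathbb Z)\times\R^{d+1}$.

Let $\chi$ be smooth, with values in $[0,1]$, and positive exactly on the open set $\{q<\psi\}$. Next, averaging values of $c$ with a partition of unity gives a smooth $\Theta$-valued function $\tilde c$ on the complement of $\Lambda$ with
\begin{equation}\label{e:approx}
|\tilde c-c(s)|\leq(q+\psi)/13 .
\end{equation}
Finally, take smooth functions $\phi_j\geq0$, $j\geq1$, compactly supported in the complement of $\Lambda$, whose positivity sets cover that complement. Scale them so that $\phi_j$ and $\phi_j\tilde c$ have $C^j$ norms at most $2^{-j}$, and put $\alpha=\sum_j\phi_j$. Then $0<\alpha\leq1$ off $\Lambda$. Both $\alpha$ and $\alpha\tilde c$ are smooth everywhere and vanish with all derivatives on $\Lambda$.

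The mechanism is
\begin{equation}\label{e:design}
\dot s=\gamma\,\alpha\,\chi\,e^{2D},\qquad \dot p=\alpha\,(\tilde c-p),\qquad \hth=p,\qquad \gamma=\tfrac18(8H)^{-2D}.
\end{equation}
It is smooth and keeps $p$ in $\Theta$. Hence $|e(t)|\leq|e(0)|\exp(-t)+\sqrt d$, and solutions exist for all $t\geq0$.

{\it 2. Invariant regions.} Suppose that $y=c(s^*)\in Y$, and write $\rho=(s^*-s)^{1/D}$. We show that the relatively open set
\[
\Omega(s^*)=\{z\in Z:\ 0<s^*-s<2,\ \ |p-y|<4H\rho,\ \ |e|<8H\rho\}
\]
is forward invariant. In this set $q\leq5H\rho$ and $\psi\leq8H\rho$, so (\ref{e:approx}) gives $|\tilde c-y|\leq2H\rho$. Also $|u|\leq|p-y|$. Therefore
\[
\dot\rho\geq-\frac{\alpha\rho^{D+1}}8\geq-\frac{\alpha\rho}4,\qquad
\frac{d}{dt}|p-y|\leq\alpha(2H\rho-|p-y|),\qquad
\frac d{dt}|e|\leq4H\rho-|e| .
\]
The margins $\xi=4H\rho-|p-y|$ and $\zeta=8H\rho-|e|$ thus satisfy
\[
\dot\xi\geq\alpha(H\rho-\xi)\geq-\xi,\qquad \dot\zeta\geq2H\rho-\zeta\geq-\zeta .
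\]
None of $\rho$, $\xi$, $\zeta$ can reach zero in finite time, and $s$ is nondecreasing. This proves invariance.

From time $t_1=\ln(1+|e(0)|)$ on, we have $|e|\leq2H$. Choose $s^*\in[s(t_1)+1,s(t_1)+2)$ with $c(s^*)=\theta$. Then $z(t_1)\in\Omega(s^*)$. So $s$ grows by at most $2$ after $t_1$, and it converges.

{\it 3. Mismatch time and convergence.} Fix $\beta>0$ and consider $t\geq t_1$. The state then lies in $\{p\in\Theta,\ |e|\leq2H\}$, which is compact modulo the period. All bounds in this step depend only on $\beta$ and the mechanism.

On $P=\{q\leq\psi/2,\ \psi\geq\beta\}$ the speed $\dot s$ has a positive lower bound. So the time spent in $P$ is at most some constant $T_P$.

Since $s$ is monotone and grows by at most $2$, we can divide $[t_1,\infty)$ into a bounded number of intervals, on each of which $c(s)$ stays within $\beta/10$ of a fixed point $y'\in\Theta$. On such an interval put $v=|p-y'|$. Suppose that $v\geq\beta$ and $z\notin P$. Then $0.9v\leq q\leq1.1v$ and $\psi\leq\max\{2q,\beta\}=2q$. By (\ref{e:approx}),
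\[
|\tilde c-y'|\leq v/10+3q/13\leq v/2 .
\]
Since $\alpha$ has a positive lower bound where $q\geq0.9\beta$, it follows that $\dot v\leq-\alpha v/2\leq-\nu$ for a constant $\nu>0$. At all times $v\leq\sqrt d$ and $\dot v\leq\sqrt d$. Integrating the derivative of $(v-\beta)_+$ shows that, on each interval, the time with $v>\beta$ and $z\notin P$ is at most $\sqrt d\,(1+T_P)/\nu$.

When $v\leq\beta$ and $z\notin P$, both $q$ and $\psi$ are at most $3\beta$. So the total time with $\max\{q,\psi\}>3\beta$ is bounded. As $\beta$ is arbitrary, the mismatch time is bounded. The functions $q$ and $e$ are uniformly continuous in $t$, so both tend to zero. Every solution therefore converges to a point of $\Lambda$, the mechanism is universal, and $E\subset\Lambda$. For $D=d$ this gives property 1).

{\it 4. Stable limits.} Let $D=d+1$, and let $f$ be continuous and periodic in $t$. Suppose that a solution converges to $z_0=(s_0,y,0)$, where $y=c(s_0)$. Integrate (\ref{e:error}) over the translates of a fixed interval by multiples of the period. In the limit, the integral of $f(t,\theta)-f(t,y)$ over that interval is zero. Hence $y\in Y$, and $z_0$ is a matched equilibrium.

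Put $\Sigma=c^{-1}(Y)$. If $s_0$ is a limit of larger points $s^*\in\Sigma$, the sets $\Omega(s^*)\cap\{s>2s_0-s^*\}$ are forward invariant neighborhoods of $z_0$ whose diameters tend to zero. In that case $z_0$ is stable.

Only countably many points of $\Sigma$ are not limits of larger points of $\Sigma$. It remains to show that, for each such $s_0$, the initial states attracted to $z_0$ form a null set.

{\it 5. The exceptional limits.} The level set $c^{-1}(y)$ has no isolated points, so $s_0$ is a limit of smaller points $s^*$ with $c(s^*)=y$. A solution converging to $z_0$ never enters $\Omega(s_0)$. If it did, it would lie in $\Omega(s^*)$ for one of these $s^*$, and its phase would stay below $s^*$.

The solution maps are locally bi-Lipschitz. It is therefore enough to find null sets $W_j$ such that each solution converging to $z_0$ lies in $W_j$ at some integer time $j$. Solutions with eventually constant phase lie in the hyperplane $s=s_0$, which we include in every $W_j$.

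Consider any other solution converging to $z_0$. It has $s<s_0$ throughout, and $\dot s>0$ at arbitrarily late times. At those times $q<e^2$, so $|p-y|\leq H\rho+e^2$, where $\rho=(s_0-s)^{1/D}\to0$. If also $|e|<8H\rho$ and the time is late enough, the state would be in $\Omega(s_0)$. Hence $|e|\geq8H\rho$. With $x_0=(s_0,y)$ we conclude that
\begin{equation}\label{e:late}
|x-x_0|\leq\rho^D+H\rho+e^2<|e|/2\quad\text{at arbitrarily late times.}
\end{equation}

The derivative of $g$ vanishes at $z_0$, so $g$ has Lipschitz constant at most $1/30$ on some ball $B$ around $z_0$. For two solutions that stay in $B$ for $t\geq j$, put $\delta_x=|x-x'|$ and $\delta_e=|e-e'|$. Then
\[
|\dot\delta_x|\leq(\delta_x+\delta_e)/30,\qquad \dot\delta_e\leq\delta_x-\delta_e .
\]
Where $\delta_e\geq2\delta_x$, these inequalities give $\dot\delta_e\leq-\delta_e/2$ and $\frac d{dt}(\delta_e-2\delta_x)\leq0$. So the cone $\delta_e\leq2\delta_x$ is forward invariant. Inside it, $\dot\delta_x\geq-\delta_x/10$.

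Choose $j$ such that our solution stays in $B$ for $t\geq j$, and compare it with the equilibrium $z_0$. By (\ref{e:late}), the pair is outside the cone for all $t\geq j$. Thus $|z(t)-z_0|=O(\exp(-t/2))$.

The difference of any two such solutions with the same $j$ decays at this rate as well. This is too fast for a nonzero difference inside the cone. Their states at time $j$ therefore satisfy $|x-x'|\leq|e-e'|/2$. All these states lie on a Lipschitz graph over a subset of the $e$-axis, which is a null set. Adding it to $W_j$ completes the proof of property 2). \done

\end{document}
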